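# A Short Proof of the Limit Theorem for Quadratic Scan Statistics, With an Application to Signal Region Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the quadratic scan (Q-SCAN) statistic, which Li, Liu and Lin introduced to locate signal regions in whole genome association studies. Their main theorem says that, in the absence of signals, the largest scan statistic over $p$ variants is asymptotic to $\sqrt{2\log p}$ in probability. We give a short proof under the same assumptions. Both the upper and the lower bound follow from one expansion of the moment generating function, through the inequalities of Markov and Hölder. No normal approximation, change of measure or second moment calculation is needed. The same expansion gives short proofs of their two consistency theorems, and improves their bound on the localization error from $(\log L_{\max}/\log p)^{1/4}$ to $(\log L_{\max}/\log p)^{1/2}$, where $L_{\max}$ is the largest window length.

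## 1 Introduction

Sequencing studies seek the parts of the genome that affect a disease or a trait. A single rare variant carries little information, so evidence has to be pooled over neighboring variants. The position and length of the relevant region are usually unknown. Scan statistics (Naus 1982) address this by testing every window in a range of lengths and comparing the results with a genome-wide threshold.

Scans based on window means have a well-developed theory for independent observations. Arias-Castro et al. (2005) and Jeng et al. (2010) established their optimality for signals of constant strength, and Kabluchko and Wang (2014) obtained limiting distributions for maxima of standardized sums. Genetic effects, however, can have opposite signs, and nearby variants are correlated. Li, Liu and Lin (2017), henceforth LLL, therefore scan a standardized sum of squares. Zhang et al. (2025) later treated weaker dependence assumptions with a different procedure, based on binary splitting.

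The result that LLL designate as their main theorem, their Theorem 1, gives the size of the null maximum and hence of the threshold. They obtain the upper bound from the inequality of Laurent and Massart (2000). For the lower bound they combine the Cramér-type expansion of Petrov (1968), Mills' ratio and the Chung–Erdős inequality. They first treat one window length and then pass to a range of lengths. We know of no other proof in the literature.

The difficulty is to bound the tail of one window from below with the correct constant in the exponent. The weighted chi-square bounds of Zhang and Zhou (2020) leave that constant unspecified. It can be derived from the moment generating function by the theorem of Plachky and Steinebach (1975) or the Gärtner–Ellis theorem (Dembo and Zeitouni 1998), or by a reverse Chernoff inequality (Theodosopoulos 2007; Zhang and Zhou 2020, Lemma 1). Those arguments confine the variable to a narrow band under an exponentially tilted law, and must control both sides of the band. Janson and Warnke (2016, Section 2.2), working on a combinatorial problem, instead split the Laplace transform at the level of interest and apply Hölder's inequality to one part. This is a variant of the Paley–Zygmund argument, and it is the closest earlier work to our proof.

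In this paper, we show that this device reduces the lower tail estimate for Q-SCAN to a single inequality between three moments. Well-separated windows are independent, and the theorem follows. The device is not ours, and neither are the exponential bound of Chernoff (1952) or the use of independent blocks. Our contribution is the resulting proof, which is complete in Lemma 1 of the Appendix and the two steps after it. We also replace the case analysis in the consistency proof of LLL by one deterministic inequality and one uniform noise bound.

Section 2 sets out the model and the procedure. Section 3 states the results, and Section 4 compares the arguments. All proofs are in the Appendix. References to theorems and proofs of LLL are to the arXiv version.

## 2 The Model and the Quadratic Scan Statistic

### 2.1 Summary Statistics and Windows

As in LLL, the marginal score statistics of the $p$ variants satisfy
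$$
U=(U_1,\dots,U_p)^T\sim N(\mu,\Sigma),\qquad \Sigma_{ii}\ge c\quad(1\le i\le p),
$$
where $c>0$ is a constant. The null hypothesis is $\mu=0$. For an interval $I$ of indices, let $U_I$, $\mu_I$ and $\Sigma_I$ be the restrictions to $I$, and let $\lambda_I$ be the vector of eigenvalues of $\Sigma_I$. A *window* is an interval with $L_{\min}\le |I|\le L_{\max}$. Define
$$
Q(I)=\frac{\|U_I\|_2^2-\|\lambda_I\|_1}{\sqrt2\,\|\lambda_I\|_2},
\qquad
Q_{\max}=\max_{I\text{ a window}}Q(I).
$$
The quantities $\mu$, $\Sigma$, $L_{\min}$ and $L_{\max}$ may depend on $p$, and limits are taken as $p\to\infty$.

### 2.2 Threshold and Searching Algorithm

Fix $\alpha\in(0,1)$, and let $h$ be the $(1-\alpha)$ quantile of $Q_{\max}$ under the null hypothesis. The algorithm starts from the candidate set of all windows with $Q(I)>h$. It selects a candidate with the largest statistic, deletes every candidate that meets the selected one, and repeats until none is left. We write $\hat{\mathcal I}$ for the collection of selected windows.

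## 3 Asymptotic Properties

### 3.1 The Null Maximum and the Threshold

The following is Theorem 1 of LLL, with its hypotheses unchanged.

**Theorem 1.** *Let $\mu=0$, and suppose that*

- **(A)** *$\max_{|I|=L_{\max}}\|\lambda_I\|_\infty\le K_0$ for a constant $K_0$;*
- **(B)** *$L_{\min}/\log p\to\infty$ and $\log L_{\max}/\log p\to0$;*
- **(C)** *$\{U_i\}_{i=1}^p$ is $M_p$-dependent, with $\log M_p/\log p\to0$.*

*Then*
$$
\frac{Q_{\max}}{\sqrt{2\log p}}\longrightarrow 1\quad\text{in probability.}
$$

In particular $h/\sqrt{2\log p}\to1$. Each condition has one role. Condition (A) and the first part of (B) prevent a single eigenvalue from dominating a window. The second part of (B) limits the number of windows to $p^{1+o(1)}$. Together with (C), it also supplies $p^{1-o(1)}$ independent windows.

### 3.2 Consistency of Region Detection

Now let the window $I^*$ be a signal region. Following LLL, we assume that $\mu$ vanishes at the $L_{\max}$ positions on either side of $I^*$. Other signal regions may lie farther away. The next result contains Theorem 3 of LLL.

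**Theorem 2.** *Suppose that (A) and (B) hold, and that*

- **(D)** *$\|\mu_{I^*}\|_2^2/\|\lambda_{I^*}\|_2\ge 2(1+\epsilon_0)\sqrt{\log p}$ for a constant $\epsilon_0>0$.*

*Then $\mathbb P\{Q(I^*)>h\}\to1$.*

Localization is measured by the Jaccard index $J(I,I^*)=|I\cap I^*|/|I\cup I^*|$. Put
$$
\omega_p=\Big(\frac{\log L_{\max}}{\log p}\Big)^{1/2},\qquad \kappa=\frac{c^2}{K_0^2}.
$$

**Theorem 3.** *Suppose that (A), (B) and (D) hold, and that for some $\delta\in(0,1]$,*

- **(E)** *$\dfrac{\|\mu_H\|_2^2}{\|\mu_{I^*}\|_2^2}\le\Big(\dfrac{\|\lambda_H\|_2}{\|\lambda_{I^*}\|_2}\Big)^{1+\delta}$ for every nonempty interval $H\subseteq I^*$.*

*Then, with probability tending to one, some $\hat I\in\hat{\mathcal I}$ satisfies*
$$
J(\hat I,I^*)\ge 1-\frac{64\,\omega_p}{\kappa\delta}.
$$

After taking logarithms, (E) says that the infimum in Condition (E) of LLL is at least $1+\delta$. They require this infimum to exceed one, and their proof treats the excess as a fixed constant. Restricting to $\delta\le1$ loses nothing, since decreasing $\delta$ weakens (E).

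For fixed $\delta$, Theorem 3 gives $J(\hat I,I^*)\ge1-\eta_p$ with probability tending to one whenever $\eta_p\gg\omega_p$. Theorem 4 of LLL requires $\eta_p\gg\omega_p^{1/2}$, and so it follows. Theorem 3 also allows $\delta$ to depend on $p$. Neither Theorem 2 nor Theorem 3 needs (C).

## 4 Discussions

The proof of Theorem 1 is short because it estimates only what the statement needs. A first-order limit for a maximum depends on tail probabilities only up to factors $p^{o(1)}$. At this precision, three values of the moment generating function determine the tail, so Petrov's expansion and Mills' ratio can be dropped. Discarding all but a well-separated family of windows also costs only a factor $p^{o(1)}$. This removes the Chung–Erdős inequality and all joint probabilities of overlapping windows. Finally, the estimates are uniform in the window length, so no fixed-length theorem is needed.

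For localization, Condition (E) makes the mean of the scan statistic decrease with the Jaccard distance from $I^*$. Only $O(L_{\max}^2)$ windows meet $I^*$, so their relative noise is $O(\omega_p)$ simultaneously. Comparing the two effects gives the rate. We do not claim that this rate is optimal. We also do not revisit the finer upper bound on $h$ in Theorem 2 of LLL, which none of the results above uses.

## References

Arias-Castro, E., Donoho, D. L. and Huo, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Transactions on Information Theory* 51, 2402–2425.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics* 23, 493–507.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

Janson, S. and Warnke, L. (2016). The lower tail: Poisson approximation revisited. *Random Structures & Algorithms* 48, 219–246. arXiv:1406.1248.

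Jeng, X. J., Cai, T. T. and Li, H. (2010). Optimal sparse segment identification with application in copy number variation analysis. *Journal of the American Statistical Association* 105, 1156–1166.

Kabluchko, Z. and Wang, Y. (2014). Limiting distribution for the maximal standardized increment of a random walk. *Stochastic Processes and their Applications* 124, 2824–2867. arXiv:1211.3301.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* 28, 1302–1338.

Li, Z., Liu, Y. and Lin, X. (2017). Simultaneous detection of signal regions using quadratic scan statistics with applications in whole genome association studies. arXiv:1710.05021. Journal version: *Journal of the American Statistical Association* 117 (2022), 823–834.

Naus, J. I. (1982). Approximations for distributions of scan statistics. *Journal of the American Statistical Association* 77, 177–183.

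Petrov, V. V. (1968). Asymptotic behavior of probabilities of large deviations. *Theory of Probability and Its Applications* 13, 408–420.

Plachky, D. and Steinebach, J. (1975). A theorem about probabilities of large deviations with an application to queuing theory. *Periodica Mathematica Hungarica* 6, 343–345.

Theodosopoulos, T. (2007). A reversion of the Chernoff bound. *Statistics & Probability Letters* 77, 558–565. arXiv:math/0501360.

Zhang, A. R. and Zhou, Y. (2020). On the non-asymptotic and sharp lower tail bounds of random variables. *Stat* 9, e314. arXiv:1810.09006.

Zhang, W., Wang, F. and Yao, F. (2025). Fast signal region detection with application to whole genome association studies. *Journal of the American Statistical Association*, doi:10.1080/01621459.2025.2464271.

## Appendix

Write $b=\sqrt{2\log p}$. All $o(1)$ terms below are uniform over windows. Every window lies in a window of length $L_{\max}$, and passing to a principal submatrix cannot increase the largest eigenvalue. Hence, under (A), every window $I$ satisfies
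$$
\|\lambda_I\|_\infty\le K_0,\qquad \|\lambda_I\|_2^2=\sum_{i,j\in I}\Sigma_{ij}^2\ge c^2|I|. \tag{A.1}
$$

**Lemma 1.** *Let $\mu=0$, and assume (A) and (B). Uniformly over windows $I$ and $|t|\le b$,*
$$
\log \mathrm E\,e^{tQ(I)}=\{1+o(1)\}\,t^2/2 .
$$

**Proof.** Diagonalizing $\Sigma_I$ shows that $Q(I)$ has the law of $\sum_j a_j(\xi_j^2-1)$, where the $\xi_j$ are independent standard normal variables and $a_j=\lambda_{I,j}/(\sqrt2\|\lambda_I\|_2)$. We have $\sum_j a_j^2=1/2$, and by (A.1) and (B),
$$
b\max_j a_j\le \frac{K_0}{c}\Big(\frac{\log p}{L_{\min}}\Big)^{1/2}\to0. \tag{A.2}
$$
As $u\to0$,
$$
\log \mathrm E\,e^{u(\xi_1^2-1)}=-u-\tfrac12\log(1-2u)=u^2\{1+O(u)\}.
$$
Set $u=ta_j$ and sum over $j$. $\square$

### The Null Maximum

**Proof of Theorem 1.** For a window $I$, put $Y=e^{bQ(I)}$. By Lemma 1,
$$
\mathrm E\,Y^s=p^{s^2+o(1)}\qquad(0<s\le1).
$$
For fixed $r>0$, let
$$
\pi_I=\mathbb P\{Q(I)>rb\}=\mathbb P(Y>p^{2r}).
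$$

*Upper bound.* Let $r>1$. Markov's inequality gives $\pi_I\le p^{-2r}\,\mathrm EY=p^{1-2r+o(1)}$. There are at most $pL_{\max}=p^{1+o(1)}$ windows, so
$$
\mathbb P(Q_{\max}>rb)\le p^{2-2r+o(1)}\to0. \tag{A.3}
$$

*Lower bound.* Let $0<r<1$, and fix $s\in(r,1)$. Split $\mathrm EY^s$ at the level $Y=p^{2r}$. Below this level use $Y^s\le p^{2r(s-r)}Y^r$, and above it use Hölder's inequality. This gives
$$
\mathrm EY^s\le p^{2r(s-r)}\,\mathrm EY^r+(\mathrm EY)^s\,\pi_I^{1-s},
$$
that is,
$$
p^{s^2+o(1)}\le p^{s^2-(s-r)^2+o(1)}+p^{s+o(1)}\,\pi_I^{1-s}.
$$
For large $p$, the first term on the right is at most half of the left side. Therefore $\pi_I\ge p^{-s+o(1)}$.

Now choose $N=\lfloor p/(L_{\max}+M_p)\rfloor=p^{1-o(1)}$ windows of length $L_{\max}$, with $M_p$ unused indices between consecutive ones. Their statistics are independent by (C). Hence
$$
\mathbb P(Q_{\max}\le rb)\le\big(1-p^{-s+o(1)}\big)^N\le\exp\big(-p^{1-s+o(1)}\big)\to0 .
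$$
Together with (A.3), this proves the theorem. $\square$

### Consistency of Region Detection

This part is not needed for Theorem 1. For general $\mu$, write
$$
\theta(I)=\mathrm E\,Q(I)=\frac{\|\mu_I\|_2^2}{\sqrt2\,\|\lambda_I\|_2},\qquad\theta^*=\theta(I^*).
$$
Condition (D) says that $\theta^*\ge(1+\epsilon_0)b$. Condition (B) implies $\omega_p\to0$ and $L_{\max}\to\infty$. The first of the next two lemmas controls the noise, and the second controls the mean.

**Lemma 2.** *Assume (A), (B) and (D). For all large $p$ and every window $I$ with $\theta(I)\le\theta^*$,*
$$
\mathbb P\{|Q(I)-\theta(I)|>8\omega_p\theta^*\}\le4L_{\max}^{-3}.
$$

**Proof.** Expanding the square gives $Q(I)-\theta(I)=Q_0+G$, where $Q_0$ is the statistic of $I$ computed from $U-\mu$, and
$$
G=\sqrt2\,\mu_I^T(U_I-\mu_I)/\|\lambda_I\|_2
$$
is a centered normal variable. Put $R=\theta^*/b\ge1$. With $a_j$ as in Lemma 1, (A.2) shows that for large $p$,
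$$
\operatorname{Var}G\le\frac{2\|\lambda_I\|_\infty\|\mu_I\|_2^2}{\|\lambda_I\|_2^2}=4\,\theta(I)\max_ja_j\le4Rb\max_ja_j\le R^2 .
$$
Let $t=\sqrt{\log L_{\max}}\le b$. By Lemma 1 and this variance bound, each $W\in\{\pm Q_0,\pm G/R\}$ satisfies $\mathrm Ee^{tW}\le e^{t^2}$. Thus $\mathbb P(W>4t)\le e^{-3t^2}=L_{\max}^{-3}$. Outside these four events,
$$
|Q_0+G|\le4t(1+R)\le8tR\le8\omega_p\theta^*.\qquad\square
$$

**Lemma 3.** *Assume (A) and (E). Every window $I$ that meets $I^*$ satisfies*
$$
\theta(I)\le\theta^*\exp\big[-\kappa\delta\{1-J(I,I^*)\}/2\big].
$$

**Proof.** Let $H=I\cap I^*$. Since $\mu$ vanishes on either side of $I^*$, we have $\|\mu_I\|_2=\|\mu_H\|_2$. Let $S$ be $I$ or $I^*$. The matrix $\Sigma_S$ contains $\Sigma_H$ and $|S\setminus H|$ further diagonal entries. So (A.1) gives
$$
\|\lambda_S\|_2^2-\|\lambda_H\|_2^2\ge c^2|S\setminus H|,\qquad \|\lambda_S\|_2^2\le K_0^2|I\cup I^*|.
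$$
Using $1-x\le e^{-x}$, we obtain
$$
\frac{\|\lambda_H\|_2}{\|\lambda_S\|_2}\le\exp\Big(-\frac{\kappa\,|S\setminus H|}{2\,|I\cup I^*|}\Big).
$$
By (E) and $\delta\le1$,
$$
\frac{\theta(I)}{\theta^*}
\le\frac{\|\lambda_H\|_2}{\|\lambda_I\|_2}\Big(\frac{\|\lambda_H\|_2}{\|\lambda_{I^*}\|_2}\Big)^{\delta}
\le\exp\Big(-\frac{\kappa\delta}{2}\cdot\frac{|I\setminus H|+|I^*\setminus H|}{|I\cup I^*|}\Big).
$$
The last fraction equals $1-J(I,I^*)$. $\square$

**Proof of Theorem 2.** The bound (A.3) did not use (C), and it gives $h\le(1+\epsilon_0/2)b$ for large $p$. By Lemma 2 with $I=I^*$, with probability tending to one,
$$
Q(I^*)\ge(1-8\omega_p)(1+\epsilon_0)b>h.\qquad\square
$$

**Proof of Theorem 3.** At most $2L_{\max}^2$ windows meet $I^*$, and each has $\theta(I)\le\theta^*$ by Lemma 3. By Lemma 2, a union bound and Theorem 2, with probability tending to one we have $Q(I^*)>h$ and
$$
|Q(I)-\theta(I)|\le8\omega_p\theta^*\quad\text{for every window $I$ that meets $I^*$.}
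$$
On this event $I^*$ is a candidate. Let $\hat I$ be the window selected at the step that deletes $I^*$. Then $\hat I$ meets $I^*$, and $Q(\hat I)\ge Q(I^*)$ because $I^*$ was still available at that step. Hence, for large $p$,
$$
\theta(\hat I)\ge(1-16\omega_p)\,\theta^*\ge e^{-32\omega_p}\,\theta^*.
$$
Comparing this with Lemma 3 gives $1-J(\hat I,I^*)\le64\,\omega_p/(\kappa\delta)$. $\square$
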